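\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XC}{\mathcal X}
\newcommand{\GC}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Convergence of a Memory-efficient Primal-Dual Frank-Wolfe Algorithm with Constant Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the primal-dual Frank-Wolfe algorithm of Ongie, Murthy, Balzano and Fessler converges with a constant primal step-size and over-relaxation, which its authors left as an open problem. The result covers every $\ell^1$-regularized least squares problem with a linear regularization transform, and it does not assume bounded iterates. With the settings that performed best in the original experiments, the cost of the last iterate converges at rate $O(1/k)$ and the distance to the solution set at rate $O(1/\sqrt k)$. Two-dimensional examples show that both rates and the step-size bound are sharp, and that the algorithm can fail without over-relaxation.
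\end{abstract}

\section{Introduction}
In three-dimensional image reconstruction with total variation and related penalties, memory is often what limits the choice of algorithm. The Chambolle-Pock method \cite{cp} keeps a dual variable that can be many times larger than the image. The primal-dual Frank-Wolfe (PDFW) algorithm of Ongie, Murthy, Balzano and Fessler \cite{ombf} updates this variable by a Frank-Wolfe step \cite{fw}, so that only an image-sized linear function of it has to be kept. However, the convergence theorem of \cite{ombf} needs a primal step-size that tends to zero, excludes over-relaxation, assumes that the iterates are bounded, and gives no rate. The version that worked best there has a constant step-size and full over-relaxation, and its convergence was posed as an open problem.

This paper solves that problem. We show that for any over-relaxation parameter $\theta>1/2$, and any constant step-sizes for which the linear part of the iteration is stable, the cost error of the last iterate is at most a constant times the Frank-Wolfe step-size. For the usual choice $2/(k+2)$ this is $O(1/k)$. The main idea is to view the iterates as a particle moving in a piecewise linear potential. A single step can add as much energy as the damping removes. But the potential has only finitely many pieces, and we use this to show that the errors of $T$ consecutive steps add up to $o(T)$, while the dissipation is proportional to $T$. For vanishing step-sizes, we also remove the restriction on $\theta$ and the boundedness assumption from the theorem of \cite{ombf}.

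Finally, we give examples showing that the rates and the step-size bound cannot be improved, and that convergence with constant step-sizes fails for $0\le\theta\le1/4$.

\section{Problem Formulation}
We study the reconstruction problem
\begin{equation}\label{eq:primal}
\min_{x\in\R^n} f(x):=\tfrac12\|Ax-b\|_W^2+\lambda\|Dx\|_1 .
\end{equation}
Here $A$ and $D\in\R^{N\times n}$ are arbitrary matrices, $W$ is diagonal and positive definite, $\lambda>0$, and $\|v\|_W^2=\ip{v}{Wv}$. Since $f$ is a coercive function of $(Ax,Dx)$, its set of minimizers $\XC^*$ is nonempty. We write $f^*$ for the minimum and $F=f-f^*$. Algorithm~\ref{alg} is the method of \cite{ombf}, with $\sign(0)=0$.

\begin{algorithm}
\caption{Primal-Dual Frank-Wolfe (PDFW) \cite{ombf}}\label{alg}
\begin{algorithmic}
\STATE Given $\theta\ge0$, $\tau_k,\sigma_k>0$ and $\alpha_k\in[0,1]$, start from $\bar x_0=x_0$, $z_0=0$, $t_0=0$.
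\FOR{$k=0,1,\dots$}
\STATE $t_{k+1}=\big(t_k+\sigma_kW(A\bar x_k-b)\big)/(1+\sigma_k)$
\STATE $z_{k+1}=(1-\alpha_k)z_k+\alpha_k\lambda D^\top\sign(D\bar x_k)$
\STATE $x_{k+1}=x_k-\tau_k(A^\top t_{k+1}+z_{k+1})$
\STATE $\bar x_{k+1}=x_{k+1}+\theta(x_{k+1}-x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our focus is on parameters satisfying
\begin{gather}
\tau_k=\tau,\quad \sigma_k=\sigma,\quad \theta>\tfrac12,\quad (1+2\theta)\,\tau\sigma\|W^{1/2}A\|^2<4+2\sigma,\tag{C1}\label{C1}\\
\alpha_k\in(0,1],\quad \alpha_k\to0,\quad 0\le 1/\alpha_{k+1}-1/\alpha_k\le1.\tag{C2}\label{C2}
\end{gather}
Replacing $(A,b,t_k)$ by $(W^{1/2}A,W^{1/2}b,W^{-1/2}t_k)$, we take $W=I$ in all proofs.

Fix $x^*\in\XC^*$ and put $z^*=-A^\top(Ax^*-b)$, which is a subgradient of $\lambda\|D\cdot\|_1$ at $x^*$. Define a finite set and its support function by
\[
\GC=\{\lambda D^\top s-z^*: s\in\{-1,0,1\}^N\},\qquad h(x)=\max_{g\in\GC}\ip gx=\lambda\|Dx\|_1-\ip{z^*}{x}.
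\]
The function $h$ is Lipschitz and positively homogeneous, with $h\ge0$ and $h(x^*)=0$. Moreover,
\[
F(x)=\tfrac12\|A(x-x^*)\|^2+h(x).
\]
Thus $\XC^*=\{x:Ax=Ax^*,\ \ip gx\le0\text{ for all }g\in\GC\}$. By Hoffman's theorem \cite{hoffman}, the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. Hence
\begin{equation}\label{eq:hoffman}
\dist(x,\XC^*)\le C\big(\sqrt{F(x)}+F(x)\big)\qquad\text{for all }x.
\end{equation}
Throughout, $P$ is the orthogonal projector onto $\ker A$ and $H$ is the pseudoinverse of $A^\top A$. Note that $Pz^*=0$. Constants may depend on the problem, the parameters and $x_0$, but not on $k$. Intervals such as $(i,j]$ consist of integers.

\section{Analysis of the Primal-Dual Frank-Wolfe Algorithm}
We assume \eqref{C1} and \eqref{C2} in Sections~\ref{sec:elim}--\ref{sec:rescaled}. Put
\[
a_k=\alpha_{k-1},\qquad e_k=z_k-z^*,\qquad g_k=\lambda D^\top\sign(D\bar x_{k-1})-z^*\in\GC .
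\]
Then $h(\bar x_{k-1})=\ip{g_k}{\bar x_{k-1}}$ and
\begin{equation}\label{eq:e}
e_k=(1-a_k)e_{k-1}+a_kg_k\in\conv\GC .
\end{equation}
In particular $e_k-e_{k-1}=O(a_k)$. Condition \eqref{C2} gives
\begin{equation}\label{eq:slow}
1\le a_j/a_k\le1+(k-j)a_j\qquad(1\le j\le k),
\end{equation}
so $a_k\ge a_1/k$ and $\sum_k a_k=\infty$.

\subsection{Eliminating the proximal dual variable}\label{sec:elim}
We first reduce the algorithm to a recursion for $e_k$ and the auxiliary point
\[
y_k=x^*+P(x_k-x^*)-He_k-(\theta-1)\tau Pe_k ,
\]
which satisfies $F(y_k)=\frac12\|e_k\|_H^2+h(y_k)$. The recursion involves the matrix
\[
M=H+(\theta-\tfrac12)\tau P ,
\]
which is positive definite because $\theta>1/2$.

\begin{lem}\label{lem:reduce}
We have $x_k=y_k+(\theta-1)\tau Pe_k+O(a_k)$. There is a constant $\kappa\ge0$ such that for $k\ge1$,
\begin{gather}
y_k-y_{k-1}=-\tfrac\tau2P(e_k+e_{k-1})-M(e_k-e_{k-1}),\label{eq:y}\\
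h(y_k)\le\ip{g_k}{y_k}+\kappa a_k.\label{eq:sub}
\end{gather}
\end{lem}

\begin{proof}
Equation \eqref{eq:y} follows from $P(x_k-x_{k-1})=-\tau Pe_k$. Next, multiply the $t$-update by $\tau A^\top$ and substitute $\tau A^\top t_k=x_{k-1}-x_k-\tau z_k$. For $k\ge1$ this gives
\[
(1+\sigma)(x_{k+1}-x_k)-(x_k-x_{k-1})+\tau\sigma A^\top A(\bar x_k-x^*)=-\tau\big((1+\sigma)e_{k+1}-e_k\big).
\]
Let $\xi_k=(I-P)(x_k-x^*)+He_k$, which lies in the range of $A^\top$. Since $A^\top AH=I-P$,
\[
(1+\sigma)(\xi_{k+1}-\xi_k)-(\xi_k-\xi_{k-1})+\tau\sigma A^\top A\big((1+\theta)\xi_k-\theta\xi_{k-1}\big)=O(a_k).
\]
Along an eigenvector of $\tau\sigma A^\top A$ with eigenvalue $r>0$, the characteristic polynomial is
\begin{equation}\label{eq:chi}
\chi(\mu)=\big((1+\sigma)\mu-1\big)(\mu-1)+r\big((1+\theta)\mu-\theta\big).
\end{equation}
By \eqref{C1} we have $\chi(1)=r>0$, $\chi(-1)=4+2\sigma-(1+2\theta)r>0$ and $|\chi(0)|=|1-r\theta|<1+\sigma$. So both roots lie in the open unit disc. By \eqref{eq:slow}, for some $\mu_0\in(0,1)$,
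\[
\|\xi_k\|\le C\sum_{j=1}^k\mu_0^{k-j}a_j\le Ca_k\sum_{i\ge0}\mu_0^i(1+i)=O(a_k).
\]
This proves the first claim, because $x_k=y_k+(\theta-1)\tau Pe_k+\xi_k$. It also gives $(I-P)(\bar x_{k-1}-y_k)=O(a_k)$. For $k\ge2$ we have $P(\bar x_{k-1}-y_k)=\theta\tau P(e_k-e_{k-1})=O(a_k)$. Now \eqref{eq:sub} follows from $h(\bar x_{k-1})=\ip{g_k}{\bar x_{k-1}}$.
\end{proof}

\subsection{Energy balance with a frozen step-size}
Over a fixed number of iterations, $a_k$ and $e_k$ hardly change. Freezing them and dividing \eqref{eq:e}, \eqref{eq:y} and \eqref{eq:sub} by $a_k$ suggests the following definition. A \emph{frozen trajectory} of length $T$ is given by $e\in\conv\GC$, $Y_0\in\R^n$, $Q_0\in\ker A$ and $\gamma_1,\dots,\gamma_T\in\GC$ such that, for $1\le j\le T$,
\begin{equation}\label{eq:frozen}
Q_j=Q_{j-1}+P\gamma_j,\qquad Y_j=Y_{j-1}-\tfrac\tau2(Q_j+Q_{j-1})-M(\gamma_j-e),\qquad h(Y_j)\le\ip{\gamma_j}{Y_j}+\kappa+1 .
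\end{equation}
The next lemma is the key step. Its error term does not depend on the size of $Y_0$ or $Q_0$.

\begin{lem}\label{lem:frozen}
There is a function $\omega(T)=o(T)$ such that every frozen trajectory, with $\bar\gamma=\frac1T\sum_j\gamma_j$, satisfies
\[
h(Y_T)+\tfrac\tau2\|Q_T\|^2\le h(Y_0)+\tfrac\tau2\|Q_0\|^2-T\ip{\bar\gamma}{M(\bar\gamma-e)}+\omega(T).
\]
\end{lem}

\begin{proof}
Let $q(\gamma)=\ip{\gamma}{M(\gamma-e)}$. For an interval $J=(i,j]$, call the vectors $\gamma_m$, $m\in J$, its \emph{letters}, and let $\bar\gamma_J$ be their mean. Define
\[
\Delta(J)=h(Y_j)-h(Y_i)+\tfrac\tau2\big(\|Q_j\|^2-\|Q_i\|^2\big)+|J|\,q(\bar\gamma_J).
\]
Since $q$ is convex, $\Delta$ is subadditive over adjacent intervals. We show by induction on $r$ that $\Delta(J)\le C_r|J|^{\beta_r}$ whenever $J$ has at most $r$ distinct letters, where $\beta_1=0$ and $\beta_r=(2+\beta_{r-1})/3<1$. The case $r=|\GC|$ is the lemma. All constants below are uniform over frozen trajectories, because $\GC$ has finitely many subsets.

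If $J$ has the single letter $\gamma$, then
\[
h(Y_j)-h(Y_i)-\kappa-1\le\ip{\gamma}{Y_j-Y_i}=-\tfrac\tau2\big(\|Q_j\|^2-\|Q_i\|^2\big)-|J|\,q(\gamma),
\]
so $\Delta(J)\le\kappa+1$.

Now let $J$ have letter set $S$ with $|S|=r\ge2$. Put $\ell=\lceil|J|^{1/3}\rceil$ and cut $J$ into $\lceil|J|/\ell\rceil$ blocks of length at most $\ell$. Call an interval \emph{complete} if it contains every letter of $S$. Call a block \emph{rich} if it contains three disjoint complete intervals.

From a block that is not rich, a shortest complete prefix can be removed at most twice. Each such prefix is an incomplete interval followed by one index. So the block splits into at most five incomplete intervals, and it contributes at most $5C_{r-1}\ell^{\beta_{r-1}}$. If there are rich blocks, let $J'=(i,j]$ run from the start of the first to the end of the last. It suffices to prove
\begin{equation}\label{eq:middle}
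\Delta(J')\le C\ell^2,
\end{equation}
because then $\Delta(J)\le C\ell^2+5C_{r-1}\lceil|J|/\ell\rceil\ell^{\beta_{r-1}}\le C_r|J|^{\beta_r}$.

\emph{Bounds at the ends of $J'$.} Let $m_0\in\{i,j\}$ and consider the rich block at that end. Take $\gamma\ne\gamma'$ in $S$, and put $\psi_m=\ip{\gamma-\gamma'}{Y_m}$ and $\nu=\ip{\gamma-\gamma'}{Q_{m_0}}$. By \eqref{eq:frozen}, $\psi_m-\psi_{m-1}=-\tau\nu+O(\ell)$ on the block. The block has indices $m_1<m_2<m_3$ with letters $\gamma,\gamma',\gamma$. The inequality in \eqref{eq:frozen} gives
\[
\psi_{m_1}\ge-\kappa-1,\qquad\psi_{m_2}\le\kappa+1,\qquad\psi_{m_3}\ge-\kappa-1 .
\]
So some increment of $\psi$ is at most $2\kappa+2$, and some increment is at least $-2\kappa-2$. Hence $\nu=O(\ell)$, all increments on the block are $O(\ell)$, and $\psi_{m_0}=O(\ell^2)$.

Let $U=\operatorname{span}(S-S)$ and let $\Pi$ be the orthogonal projector onto $PU$. Since $Q_{m_0}\in\ker A$, we have shown that
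\begin{equation}\label{eq:ends}
\|\Pi Q_{m_0}\|\le C\ell,\qquad|\ip{u}{Y_{m_0}}|\le C\ell^2\|u\|\qquad(u\in U,\ m_0\in\{i,j\}).
\end{equation}

\emph{Proof of \eqref{eq:middle}.} Write $d=j-i$ and $\bar\gamma=\bar\gamma_{J'}$. Then $d\,\Pi\bar\gamma=\Pi(Q_j-Q_i)=O(\ell)$. Choose $u\in U$ with $Pu=\Pi\bar\gamma$ and $\|u\|\le C\|\Pi\bar\gamma\|$, so that $u=O(\min\{1,\ell/d\})$. Put $\hat\gamma=\bar\gamma-u$. The vector $\hat\gamma-\gamma_j$ is a bounded element of $U$, so \eqref{eq:frozen} and \eqref{eq:ends} give
\[
h(Y_j)-h(Y_i)\le\ip{\gamma_j}{Y_j-Y_i}+\kappa+1\le\ip{\hat\gamma}{Y_j-Y_i}+C\ell^2 .
\]
For every $\gamma\in S$ we have $P\hat\gamma=(P-\Pi)\bar\gamma=(P-\Pi)\gamma$. Hence $Q'_m=(P-\Pi)Q_m$ satisfies $Q'_m-Q'_{m-1}=P\hat\gamma$ on $J'$, and $\ip{\hat\gamma}{Q_m}=\ip{P\hat\gamma}{Q'_m}$. Summing \eqref{eq:frozen} over $J'$ and using \eqref{eq:ends},
\begin{align*}
\ip{\hat\gamma}{Y_j-Y_i}&=-\tfrac\tau2\big(\|Q'_j\|^2-\|Q'_i\|^2\big)-d\ip{\hat\gamma}{M(\bar\gamma-e)}\\
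&=-\tfrac\tau2\big(\|Q_j\|^2-\|Q_i\|^2\big)-d\,q(\bar\gamma)+O(\ell^2).
\end{align*}
This proves \eqref{eq:middle}.
\end{proof}

\subsection{Decay of the energy}
We return to the actual iterates. Let $p_k=Pe_k/a_k$. By \eqref{eq:e} and \eqref{C2}, for $k\ge2$,
\begin{equation}\label{eq:p}
p_k=\rho_kp_{k-1}+Pg_k,\qquad\rho_k=(1-a_k)a_{k-1}/a_k\in[1-a_{k-1},1].
\end{equation}
Define the kinetic energy, the total energy and a rescaled energy by
\[
K_k=\tfrac\tau2a_k\|p_k\|^2,\qquad E_k=F(y_k)+K_k,\qquad V_k=\eta_k+\tfrac\tau2\|p_k\|^2,\quad\text{where }\eta_k=h(y_k)/a_k .
\]
From \eqref{eq:y}, \eqref{eq:sub} and \eqref{eq:p},
\begin{gather*}
h(y_k)-h(y_{k-1})\le\ip{g_k}{y_k-y_{k-1}}+\kappa a_k=-\tau a_k\ip{g_k}{p_k}+O(a_k),\\
\|p_k\|^2\le\rho_k^2\|p_{k-1}\|^2+2\ip{g_k}{p_k}.
\end{gather*}
Since $a_k\rho_k^2\le(1-a_k)a_{k-1}$ and $1/a_k-1/a_{k-1}\le1$, there is $C_1>0$ with
\begin{equation}\label{eq:onestep}
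E_k\le E_{k-1}-a_k(K_{k-1}-C_1),\qquad V_k\le V_{k-1}+h(y_{k-1})+C_1 .
\end{equation}
The constant $C_1$ is what prevents a proof by one-step estimates. Over $T$ steps, Lemma~\ref{lem:frozen} replaces $C_1T$ by $\omega(T)$.

\begin{lem}\label{lem:window}
Fix $T$ and $K^*$, and let $\bar g_k$ be the mean of $g_{k+1},\dots,g_{k+T}$. As $k\to\infty$ through indices with $K_k\le K^*$,
\begin{align}
E_{k+T}&\le E_k-a_k\big(TK_k+T\|\bar g_k-e_k\|_M^2-\omega(T)-o(1)\big),\label{eq:Ewin}\\
V_{k+T}&\le V_k-T\ip{\bar g_k}{M(\bar g_k-e_k)}+\omega(T)+Th(y_{k+T})+o(1).\label{eq:Vwin}
\end{align}
\end{lem}

\begin{proof}
Constants here may depend on $T$ and $K^*$. Write $a=a_k$, so that $p_k=O(a^{-1/2})$ and $Pe_k=O(a^{1/2})$. For $1\le j\le T$,
\[
a_{k+j}=a+O(a^2),\qquad e_{k+j}-e_{k+j-1}=a(g_{k+j}-e_k)+O(a^2).
\]
Define $Q_j$ and $Y_j$ by the recursions in \eqref{eq:frozen}, with $e=e_k$, $Y_0=y_k/a$, $Q_0=p_k$ and $\gamma_j=g_{k+j}$. Then $Pe_{k+j}/a=Q_j+o(1)$, and \eqref{eq:y} gives $y_{k+j}/a=Y_j+o(1)$. As $h$ is Lipschitz and homogeneous, \eqref{eq:sub} shows that this is a frozen trajectory for large $k$. Put $\Gamma=\frac\tau2(\|Q_T\|^2-\|Q_0\|^2)=O(a^{-1/2})$. Lemma~\ref{lem:frozen} gives
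\begin{equation}\label{eq:hwin}
\big(h(y_{k+T})-h(y_k)\big)/a+\Gamma\le-T\ip{\bar g_k}{M(\bar g_k-e_k)}+\omega(T)+o(1).
\end{equation}

Let $\rho=\rho_{k+1}\cdots\rho_{k+T}$, so $1-Ta\le\rho\le1$. By \eqref{eq:p}, $p_{k+T}=\rho p_k+TP\bar g_k+O(a)$. Therefore
\[
\tfrac\tau2\|p_{k+T}\|^2=\rho^2\tfrac\tau2\|p_k\|^2+\Gamma+o(1).
\]
Together with \eqref{eq:hwin} and $1/a_{k+T}-1/a\le T$, this proves \eqref{eq:Vwin}.

Since $a_{k+T}\rho^2/a\le\prod_{j=1}^T(1-a_{k+j})=1-Ta+O(a^2)$, the same identity gives $K_{k+T}\le(1-Ta)K_k+a\Gamma+o(a)$. Since $Pe_k=o(1)$, we also have
\[
\tfrac12\|e_{k+T}\|_H^2-\tfrac12\|e_k\|_H^2=aT\ip{e_k}{M(\bar g_k-e_k)}+o(a).
\]
Adding these two relations to $a$ times \eqref{eq:hwin} proves \eqref{eq:Ewin}.
\end{proof}

\begin{lem}\label{lem:conv}
$E_k\to0$. In particular $K_k\to0$, $h(y_k)\to0$ and $e_k\to0$.
\end{lem}

\begin{proof}
Fix $\delta>0$, let $K^*=C_1+1$, and consider a large $k$ with $E_k\ge\delta$. If $K_k>K^*$, then $E_{k+1}\le E_k-a_{k+1}$ by \eqref{eq:onestep}.

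Suppose $K_k\le K^*$. We claim that there is $\epsilon>0$, independent of $T$, such that for each fixed $T$ and all large such $k$,
\begin{equation}\label{eq:slope}
K_k+\|\bar g_k-e_k\|_M^2\ge\epsilon .
\end{equation}
This is clear if $K_k\ge\delta/2$, so assume $F(y_k)\ge\delta/2$. For $1\le j\le T$ we have $y_{k+j}-y_k=o(1)$, so \eqref{eq:sub} gives $h(y_k)\le\ip{\bar g_k}{y_k}+o(1)$. Let $x$ be the point of $\XC^*$ nearest to $y_k$. Then $\ip{\bar g_k}{x}\le0$ and $(I-P)(y_k-x)=-He_k$, so
\[
F(y_k)\le h(y_k)+\|e_k\|_H^2\le\ip{\bar g_k-(I-P)e_k}{y_k-x}+o(1).
\]
By \eqref{eq:hoffman}, $\|y_k-x\|\le C_\delta F(y_k)$ with $C_\delta$ independent of $T$. Dividing by $F(y_k)$ and using $Pe_k=o(1)$ gives $\|\bar g_k-e_k\|\ge1/C_\delta-o(1)$. As $M$ is positive definite, \eqref{eq:slope} follows.

Now choose $T$ with $\omega(T)\le\epsilon T/2$. Then \eqref{eq:Ewin} gives $E_{k+T}\le E_k-\epsilon Ta_k/4$. So there is $\epsilon'>0$ such that every large $k$ with $E_k\ge\delta$ has a successor $k^+\in\{k+1,k+T\}$ with
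\[
E_{k^+}\le E_k-\epsilon'\sum_{k<m\le k^+}a_m .
\]
If $E_k<\delta$, put $k^+=k+1$; then $E_{k^+}\le2\delta$ for large $k$. Follow the chain of successors from a large index. Since $\sum a_m=\infty$, the energy along the chain falls below $\delta$, and it then stays at most $2\delta$. Between points of the chain it rises by at most $C_1Ta_k\to0$. Hence $\limsup E_k\le2\delta$, and $\delta$ was arbitrary.
\end{proof}

\subsection{Boundedness of the rescaled energy}\label{sec:rescaled}
To obtain a rate we show that $V_k$ is bounded. The energy $V_k$ decreases while $\eta_k$ is large, but it may increase near the set $\{h=0\}$. There we modify the kinetic term, following the idea of the perceptron cycling theorem \cite{block}.

\begin{lem}\label{lem:V}
$\sup_kV_k<\infty$. That is, $h(y_k)=O(a_k)$ and $Pe_k=O(a_k)$.
\end{lem}

\begin{proof}
All statements in this proof are for large $k$. By \eqref{eq:onestep} and Lemma~\ref{lem:conv}, $V_k\le V_{k-1}+C_2$ with $C_2=C_1+1$. By \eqref{eq:slow} and \eqref{eq:y}, for each fixed $L$ and $|m-k|\le L$,
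\begin{equation}\label{eq:line}
y_m=y_k-a_k\big((m-k)\tau p_k+O_L(1)\big),\qquad\tfrac12\le a_m/a_k\le2 .
\end{equation}

\emph{Step 1: dissipation.} We show that there are $T_0$ and $\eta^*>0$ such that
\begin{equation}\label{eq:diss}
\eta_m\ge\eta^*\ \text{ for all }m\in(k,k+T_0]\quad\Longrightarrow\quad V_{k+T_0}\le V_k-1 .
\end{equation}
Since $\GC$ is finite, there is $\epsilon>0$ such that $\|\cdot\|_M^2\ge\epsilon$ on $\conv S$ whenever $S\subset\GC$ and $0\notin\conv S$. Choose $T$ with $\epsilon T\ge2\omega(T)+2$ and put $T_0=2T$. By \eqref{eq:Vwin} and Lemma~\ref{lem:conv},
\[
V_{k+2T}\le V_k-T\|\bar g_k\|_M^2-T\|\bar g_{k+T}\|_M^2+2\omega(T)+o(1).
\]
Thus $V_{k+2T}\le V_k-1$ unless $0\in\conv\{g_m:m\in J\}$ for both $J=J_1=(k,k+T]$ and $J=J_2=(k+T,k+2T]$.

Suppose that this exception occurs, and let $m\in J_1$ and $m'\in J_2$. By \eqref{eq:sub}, $\ip{g_{m'}-g_m}{y_{m'}-y_m}\ge-2\kappa a_k$. By \eqref{eq:line}, $\ip{g_m-g_{m'}}{p_k}\ge-C$. A convex combination over $m'$ gives $\ip{g_m}{p_k}\ge-C$. Using \eqref{eq:sub} and \eqref{eq:line} again, $\ip{g_m}{y_k}\ge h(y_m)-C'a_k$. A convex combination over $m$ gives $\min_{m\in J_1}h(y_m)\le C'a_k$. So \eqref{eq:diss} holds with $\eta^*=2C'+1$.

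\emph{Step 2: two consequences.} Let $c_0=\eta^*+C_2T_0$. First,
\begin{equation}\label{eq:high}
\eta_k\ge c_0\quad\Longrightarrow\quad V_k\le\max_{m<k}\,\max\{V_m,\ \tfrac\tau2\|p_m\|^2+c_0\}.
\end{equation}
Indeed, either \eqref{eq:diss} applies on $(k-T_0,k]$, or some $m\in(k-T_0,k)$ has $\eta_m<\eta^*$. In the latter case $V_k\le V_m+C_2T_0\le\frac\tau2\|p_m\|^2+c_0$.

Second, for every $c>0$ there is $B(c)>0$ such that
\begin{equation}\label{eq:fast}
\ip{g_k}{p_k}\ge B(c)\quad\Longrightarrow\quad V_k+c\le\max_{m<k}V_m .
\end{equation}
To see this, fix an integer $s\ge c+C_2$. For $1\le j\le sT_0$, \eqref{eq:sub} and \eqref{eq:line} give
\[
h(y_{k-j})\ge\ip{g_k}{y_{k-j}}\ge a_k\big(j\tau\ip{g_k}{p_k}-O_s(1)\big).
\]
If $B(c)$ is large enough, then $\eta_{k-j}\ge\eta^*$ for all these $j$. Applying \eqref{eq:diss} $s$ times gives $V_k\le V_{k-1-sT_0}-s+C_2$, which proves \eqref{eq:fast}.

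\emph{Step 3: the modified kinetic energy.} Let $\mathcal U$ be the finite family of subspaces spanned by subsets of $P\GC$, including $\{0\}$, and let $\Pi_U$ be the orthogonal projector onto $U$. There is $\Lambda$ such that
\[
\|\Pi_{U+\R Pg}\,p\|\le\Lambda\big(\|\Pi_Up\|+|\ip gp|\big)\qquad(U\in\mathcal U,\ g\in\GC,\ p\in\ker A).
\]
Let $G=\max_{g\in\GC}\|g\|$. Starting from $c_0$, define for $0\le j\le n$
\[
r_j=\sqrt{2c_j/\tau},\qquad B_j=\max\{B(c_j),Gr_j\},\qquad c_{j+1}=c_j+\tfrac\tau2\Lambda^2(r_j+B_j)^2+1,
\]
and set
\[
\Psi(p)=\max_{U\in\mathcal U}\big\{\tfrac\tau2\dist(p,U)^2+c_{\dim U}\big\}\ \ge\ \tfrac\tau2\|p\|^2+c_0 .
\]
Suppose $U$ attains this maximum at $p\in\ker A$, and let $j=\dim U$. Then
\begin{equation}\label{eq:gap}
\|\Pi_Up\|\le r_j,\qquad\text{and every }g\in\GC\text{ has }Pg\in U\text{ or }|\ip gp|>B_j .
\end{equation}
The first claim follows by comparing $U$ with $\{0\}$. If the second failed, the subspace $U+\R Pg$ would give a value of at least $\frac\tau2\|p\|^2+c_j+1>\Psi(p)$.

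\emph{Step 4: conclusion.} Let $\Phi_k=\max\{V_k,\Psi(p_k)\}$. We show that $\Phi_k\le\max_{m<k}\Phi_m$ for all large $k$, which proves the lemma. If $\Phi_k=V_k$, then $\eta_k\ge c_0$ and \eqref{eq:high} applies.

Otherwise $\Phi_k=\Psi(p_k)$, attained at some $U$ of dimension $j$. If $\ip{g_k}{p_k}>B_j$, then $\Psi(p_k)\le V_k+c_j$ and \eqref{eq:fast} applies. If not, \eqref{eq:gap} shows that $Pg_k\in U$ or $\ip{g_k}{p_k}<-Gr_j$. In both cases $p^\perp=p_k-\Pi_Up_k$ satisfies $\ip{Pg_k}{p^\perp}\le0$. By \eqref{eq:p},
\[
\dist(p_{k-1},U)\ge\dist(\rho_kp_{k-1},U)=\dist(p_k-Pg_k,U)\ge\|p^\perp\|,
\]
so $\Psi(p_k)\le\Psi(p_{k-1})$.
\end{proof}

\subsection{Summary and convergence}
We can now state the main result.

\begin{thm}\label{thm:main}
Suppose \eqref{C1} and \eqref{C2} hold. For every instance of \eqref{eq:primal} and every $x_0$, the iterates of Algorithm~\ref{alg} are bounded and satisfy
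\[
f(x_k)-f^*=O(\alpha_k),\qquad\dist(x_k,\XC^*)=O(\sqrt{\alpha_k}).
\]
In particular, $x_k$ converges to the minimizer whenever it is unique.
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:reduce} and~\ref{lem:V}, $x_k-y_k=O(a_k)$. Since $F(y_k)\to0$, the vectors $Ax_k$ and $Dx_k$ are bounded. Also $x_k-x_0$ lies in the sum of the ranges of $A^\top$ and $D^\top$, on which $x\mapsto(Ax,Dx)$ is injective. So $x_k$ and $y_k$ are bounded.

It remains to bound $\|e_k\|_H^2$. Let $w_k=P(y_k-x^*)$, so that $y_k-x^*=w_k-He_k$, and put
\[
Z_k=\tfrac12\|e_k\|_H^2-\ip{e_k}{w_k}.
\]
Lemma~\ref{lem:V} and \eqref{eq:y} give $\ip{e_k}{w_k}=O(a_k)$ and $\ip{e_{k-1}}{w_k-w_{k-1}}=O(a_k^2)$. Hence
\[
Z_k-Z_{k-1}\le-\ip{e_k-e_{k-1}}{y_k-x^*}+O(a_k^2)=-a_k\ip{g_k-e_k}{y_k-x^*}+O(a_k^2).
\]
Here $\ip{g_k}{y_k-x^*}\ge-\kappa a_k$, by \eqref{eq:sub} and $\ip{g_k}{x^*}\le0$. Also $\ip{e_k}{y_k-x^*}=-2Z_k+O(a_k)$. Thus
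\[
(1+2a_k)Z_k\le Z_{k-1}+Ca_k^2 .
\]
By \eqref{eq:slow}, $a_{k-1}\le a_k(1+\frac32a_k)$ for large $k$. Induction then gives $Z_k\le C'a_k$ for a large enough $C'\ge2C$.

So $\|e_k\|_H^2=O(a_k)$, and $F(y_k)=O(a_k)$ by Lemma~\ref{lem:V}. As $F$ is Lipschitz on bounded sets, $F(x_k)=O(a_k)=O(\alpha_k)$. The distance bound follows from \eqref{eq:hoffman}.
\end{proof}

Condition \eqref{C2} holds for $\alpha_k=(c/(k+c))^p$ with $c\ge1$ and $0<p\le1$. The setting called (S2) in \cite{ombf} has $W=I$, $\theta=1$, $\alpha_k=2/(k+2)$ and $\tau=\sigma=1/L$ with $L\ge\|A\|$. It satisfies both conditions, so there $f(x_k)-f^*=O(1/k)$. Note that \eqref{C1} involves neither $D$ nor $\lambda$. On the other hand, the constants in Theorem~\ref{thm:main} depend on the geometry of $\GC$, and the proof gives no useful bound on their size.

For completeness we also treat vanishing step-sizes. The next result is Theorem~1 of \cite{ombf} without its hypotheses that $\theta=0$ and that the iterates are bounded. (We read the factor $1/(1+\sigma_k)$ printed there as $1/(1+\sigma_i)$.) The proof follows the $\epsilon$-subgradient approach of \cite{br} that is indicated in \cite{ombf}.

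\begin{thm}\label{thm:vanish}
Let $\theta\ge0$, $\tau_k\to0$ and $\sum\tau_k=\infty$. Suppose $\sum_{j=1}^k\tau_{j-1}\prod_{i=j}^k\beta_i\to0$ both for $\beta_i=1-\alpha_i$ and for $\beta_i=1/(1+\sigma_i)$. Then $\dist(x_k,\XC^*)\to0$.
\end{thm}

\begin{proof}
For either choice of $\beta$, define $\epsilon_0=1$ and $\epsilon_k=\beta_k\epsilon_{k-1}+\tau_{k-1}$. Then
\[
\epsilon_k=\prod_{i=1}^k\beta_i+\sum_{j=1}^k\tau_{j-1}\prod_{i=j}^k\beta_i+\sum_{j=1}^k\tau_{j-1}(1-\beta_j)\prod_{i=j+1}^k\beta_i .
\]
By hypothesis $\prod_{i=j}^k\beta_i\to0$ for each fixed $j$. The weights of the $\tau_{j-1}$ in the last sum total at most $1$, and $\tau_j\to0$. Hence $\epsilon_k\to0$.

Put $\delta_k=t_{k+1}-(Ax_k-b)$, $u_k=(I-P)x_k$ and $R_k=\max_{j\le k}\max\{1,\|u_j\|,\|\delta_j\|\}$. Since $z_k$ is bounded, the updates give
\[
\|x_k-x_{k-1}\|\le C\tau_{k-1}R_{k-1},\qquad\|\delta_k\|\le\frac{\|\delta_{k-1}\|}{1+\sigma_k}+C\|x_k-x_{k-1}\| .
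\]
So $\|\delta_k\|=o(R_{k-1})$. For some $c>0$ and all large $k$, we also have
\[
\|u_k\|\le(1-c\tau_{k-1})\|u_{k-1}\|+C\tau_{k-1}(1+\|\delta_{k-1}\|).
\]
Thus $R_k=R_{k-1}$ once $k$ and $R_{k-1}$ are large. So $R_k$ is bounded, $\delta_k\to0$, and $x_k-x_{k-1}=O(\tau_{k-1})$.

The gap $G_k=\lambda\|Dx_k\|_1-\ip{z_{k+1}}{x_k}\ge0$ therefore satisfies $G_k\le(1-\alpha_k)G_{k-1}+C\tau_{k-1}$, so $G_k\to0$. It follows that $\ip{A^\top t_{k+1}+z_{k+1}}{x_k-x}\ge F(x_k)-o(1)$ uniformly in $x\in\XC^*$. Hence
\[
\dist(x_{k+1},\XC^*)^2\le\dist(x_k,\XC^*)^2-2\tau_k\big(F(x_k)-o(1)\big).
\]
By \eqref{eq:hoffman}, $F$ is bounded away from zero where the distance is. The claim follows from $\sum\tau_k=\infty$ and $\tau_k\to0$.
\end{proof}

\subsection{Connections to other primal-dual and Frank-Wolfe results}
The Chambolle-Pock method converges when $\theta>1/2$ and $(1+2\theta)\tau\sigma L^2<4$, where $L$ is the norm of the full linear operator \cite{bug}. Condition \eqref{C1} has the same form. The $O(1/k)$ rate of \cite{cp} is for averaged iterates and has explicit constants, whereas ours is for the last iterate.

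PDFW can also be viewed as a Frank-Wolfe augmented Lagrangian method for the dual of \eqref{eq:primal}, with multiplier $x$, multiplier step $\tau$ and penalty $\theta\tau$. The analyses we know of that use one plain Frank-Wolfe step per iteration need either a vanishing multiplier step \cite{gidel,cgalp,wpw} or a growing penalty \cite{cgal}. In \cite{cgal} the proved rate is $O(1/\sqrt k)$, while $O(1/k)$ is observed in experiments. Those results cover general convex sets. Theorem~\ref{thm:main} uses polyhedrality, and it keeps both the multiplier step and the penalty fixed. Faster rates on polytopes are known for other algorithms, built on away steps or similar variants \cite{gidel,kp}. These keep an active set or the full dual vector, which is the storage that PDFW is designed to avoid.

The closest work in technique concerns the perceptron cycling theorem \cite{block}. It states that a sequence $p_k=p_{k-1}+g_k$ is bounded if the $g_k$ come from a finite set and $\ip{g_k}{p_{k-1}}\le0$. It has been applied to herding \cite{herding}, and Harks \cite{harks1,harks2} uses estimates of this kind to obtain last-iterate rates for Frank-Wolfe on polytopes under a coercivity condition. These are first-order recursions. When $\ker A\ne\{0\}$, as in sparse-view tomography, the system \eqref{eq:e}, \eqref{eq:y} is of second order, and $\ip{g_k}{p_{k-1}}$ can be large and positive. Lemma~\ref{lem:frozen} and \eqref{eq:fast} are what handle this case.

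\section{Examples}
In all examples $x=(u,w)\in\R^2$, $A=[1~~0]$ and $W=1$. We use constant $\tau$ and $\sigma$, with $\alpha_k=2/(k+2)$ and $w_0=\tau/2$. Superscripts $u$ and $w$ denote coordinates. Put
\[
X_k=\frac{(k+1)w_k}{2\tau},\qquad X_{-1}=0,\qquad v_k=X_k-X_{k-1}=\frac{w_k-\tau ke_k^w}{2\tau}.
\]
Since $w_k=w_{k-1}-\tau e^w_k$ and $(k+1)e_k=(k-1)e_{k-1}+2g_k$, we get
\begin{equation}\label{eq:v}
v_0=\tfrac14,\qquad v_k=v_{k-1}-g_k^w .
\end{equation}

\subsection{The rates are sharp}
Assume \eqref{C1} and let
\[
f(u,w)=\tfrac12(u-b)^2+\tfrac12|u-w|+\tfrac12|u+w| .
\]
Here $g_k^w\in\frac12\mathbb Z$, so $|v_k|\ge1/4$ for all $k$.

Take $b=1$, so that $\XC^*=\{0\}$ and $z^*=(1,0)$. We claim that
\[
\limsup_k\sqrt k\,\|x_k\|>0,\qquad\limsup_kk\big(f(x_k)-f^*\big)>0 .
\]
By \eqref{eq:hoffman} it suffices to rule out $x_k=o(k^{-1/2})$. In that case Lemma~\ref{lem:reduce} would give $e_k^u=-u_k+O(1/k)=o(k^{-1/2})$. Each $g_j$ is either zero or has $g_j^u\le-1/2$, and $e_{2k}=\sum_{j\le2k}jg_j/(k(2k+1))$. So only $o(\sqrt k)$ indices $j\in(k,2k]$ have $g_j\ne0$. Hence $(k,2k]$ contains a run of $\ell_k$ consecutive indices with $g_j=0$, where $\ell_k/\sqrt k\to\infty$. On this run $e_j^w$ keeps its sign, and $|e_j^w|\ge1/(4j)$ because $|v_j|\ge1/4$ and $w_j\to0$. So $w$ moves by at least $\tau\ell_k/(8k)$, which contradicts $x_k=o(k^{-1/2})$.

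The same example shows that the iterates need not converge when the minimizer is not unique. Take $b=1+\tau/4$, so that $\XC^*=\{\tau/4\}\times[-\tau/4,\tau/4]$. If $x_k$ converged, one of $\bar u_k\pm\bar w_k$ would eventually be positive, and $v_k$ would eventually be monotone. It is bounded by Lemma~\ref{lem:V}, so by \eqref{eq:v} it would eventually be constant. Then $k(w_k-w_{k-1})=2\tau v_k-w_k$ would have a limit of modulus at least $\tau/4$. This is impossible for a convergent sequence.

\subsection{The step-size bound is sharp}
Let $f(u,w)=\frac12u^2+|w|$, $u_0\ne0$ and $\theta>1/2$. Suppose $r=\tau\sigma$ satisfies $(1+2\theta)r\ge4+2\sigma$. The sequence $u_k$ obeys the homogeneous recursion with polynomial \eqref{eq:chi}. Since $\chi(-1)\le0$, there is a root $\mu\le-1$. If $\mu'$ is the other root, then
\[
u_k-\mu'u_{k-1}=\mu^{k-1}(u_1-\mu'u_0).
\]
With $s=r/(1+\sigma)$ we have $u_1=(1-s)u_0$. Also $\chi(1-s)=s(1-\theta r)\ne0$, because $\theta r>1$. So $u_1\ne\mu'u_0$, and $u_k$ does not tend to $0$.

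\subsection{Over-relaxation is needed}
Again let $f(u,w)=\frac12u^2+|w|$, now with $0\le\theta\le1/4$ and any $\tau>0$. We show that $\limsup_k|w_k|=\tau/2$, although the only minimizer is $0$. By \eqref{eq:v},
\begin{equation}\label{eq:X}
X_{k+1}-2X_k+X_{k-1}=-\sign(\bar w_k),\qquad X_{-1}=0,\quad X_0=\tfrac14 .
\end{equation}
We claim that the signs come in alternating blocks of lengths $1,2,3,\dots$. More precisely, for $m\ge1$ and $k_m=m(m-1)/2$,
\[
X_{k_m+j}=(-1)^{m-1}\phi_m(j)\quad(-1\le j\le m),\qquad\phi_m(j)=\frac{6m-3-(-1)^m}{16}+\frac{j(2m-3-2j)}4 .
\]
These formulas agree where they overlap, since $\phi_m(m)=-\phi_{m+1}(0)$ and $\phi_m(m-1)=-\phi_{m+1}(-1)$. They have the right initial values, and $\phi_m$ has second difference $-1$. So they solve \eqref{eq:X}, provided that the resulting $\bar w_k$ has sign $(-1)^{m-1}$ for $k=k_m+j$ with $0\le j\le m-1$.

The concave function $\phi_m$ is positive on $[0,m-1]$, because $\phi_m(0)>0$ and $\phi_m(m-1)=(2m+1-(-1)^m)/16>0$. So $w_k$ has the required sign. For $k=0$ we have $\bar w_0=w_0$. For $j=0$ and $m\ge2$, $w_{k-1}$ has the opposite sign, so $\bar w_k=(1+\theta)w_k-\theta w_{k-1}$ has the sign of $w_k$. For $j\ge1$ we have $k\ge m\ge2$, and log-concavity gives
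\[
\frac{\phi_m(j-1)}{\phi_m(j)}\le\frac{\phi_m(m-2)}{\phi_m(m-1)}=\frac{10m-11-(-1)^m}{2m+1-(-1)^m}\le5-\frac6m .
\]
Thus $w_{k-1}/w_k\le(1+1/m)(5-6/m)<5$. As $\theta\le1/4$, $\bar w_k$ again has the sign of $w_k$. This proves the claim.

Since $\max_j\phi_m(j)\sim m^2/8$ and $k_m\sim m^2/2$, we get $\limsup_k|w_k|=\tau/2$. For small $\tau$ the $u$-recursion is stable. So the theorem of \cite{ombf} for $\theta=0$ does not extend to constant step-sizes, even when the iterates are bounded. Resonant energy growth of this kind is known for discontinuous twist maps \cite{az}.

\section{Conclusion}
The PDFW algorithm converges with constant step-sizes for every $\theta>1/2$, under a sharp step-size bound that involves only the data-fit term. With the standard Frank-Wolfe step-size, the cost of its last iterate converges at the sharp rate $O(1/k)$. This justifies the setting preferred in \cite{ombf} with no change to the algorithm or its memory use. Convergence fails for $\theta\le1/4$, and we have not determined what happens for $1/4<\theta\le1/2$. Explicit constants, and non-polyhedral penalties such as isotropic total variation, also remain open.

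\begin{thebibliography}{99}
\bibitem{az} M.~Arnold and V.~Zharnitsky. Pinball dynamics: unlimited energy growth in switching Hamiltonian systems. arXiv:1303.5510, 2013.
\bibitem{bug} S.~Banert, M.~Upadhyaya, and P.~Giselsson. The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. Preprint, 2023.
\bibitem{block} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.}, 26:229--235, 1970.
\bibitem{br} S.~Bonettini and V.~Ruggiero. On the convergence of primal-dual hybrid gradient algorithms for total variation image restoration. \emph{J. Math. Imaging Vision}, 44:236--253, 2012.
\bibitem{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.
\bibitem{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.
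\bibitem{herding} A.~Gelfand, L.~van der Maaten, Y.~Chen, and M.~Welling. On herding and the perceptron cycling theorem. In \emph{NIPS}, 2010.
\bibitem{gidel} G.~Gidel, F.~Pedregosa, and S.~Lacoste-Julien. Frank-Wolfe splitting via augmented Lagrangian method. In \emph{AISTATS}, 2018.
\bibitem{harks1} T.~Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.
\bibitem{harks2} T.~Harks. Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.
\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.
\bibitem{kp} V.~Kolmogorov and T.~Pock. One-sided Frank-Wolfe algorithms for saddle problems. arXiv:2101.12617, 2021.
\bibitem{ombf} G.~Ongie, N.~Murthy, L.~Balzano, and J.~A. Fessler. A memory-efficient algorithm for large-scale sparsity regularized image reconstruction. In \emph{CT Meeting}, 2018. arXiv:1904.00423.
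\bibitem{cgalp} A.~Silveti-Falls, C.~Molinari, and J.~Fadili. Generalized conditional gradient with augmented Lagrangian for composite minimization. arXiv:1901.01287, 2019.
\bibitem{wpw} X.~Wang, T.~K. Pong, and Z.~Woodstock. A conditional-gradient-based single-loop augmented Lagrangian method for inequality constrained optimization. arXiv:2605.22539, 2026.
\bibitem{cgal} A.~Yurtsever, O.~Fercoq, and V.~Cevher. A conditional gradient-based augmented Lagrangian framework. arXiv:1901.04013, 2019.
\end{thebibliography}

\end{document}
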